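# Low-Rank Reinforcement Learning without Anchors: Sharp Limits on the Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Song, Xu and Yang showed that an optimal $Q$-function of rank $r$, on state and action spaces of dimensions $d_1$ and $d_2$, can be learned from $\widetilde O(\epsilon^{-(\max(d_1,d_2)+2)})$ samples. Their learner must be given well-conditioned anchor states and actions, and the discount factor $\gamma$ must be small. We determine how far this rate extends without anchors, assuming only that $Q^*$ is a sum of $r$ products of bounded Lipschitz functions.

For learners that fix their queries in advance, as theirs does, the critical discount factor is exactly $1/(4r-1)$. Below it, the rate is attained with no anchors and no condition on singular values. Above it, the minimax exponent is an explicit step function of $\gamma$, which reaches $d_1+d_2+2$ for $\gamma>1/3$. We also prove that in high dimension no adaptive learner attains the rate once $\gamma$ exceeds a constant multiple of $1/r$. The upper bound rests on a new matrix estimation guarantee: a fixed sparse grid recovers every such function with noise amplification arbitrarily close to $4r-1$, and this constant is optimal.

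## 1 Introduction

Reinforcement Learning (RL) in continuous spaces is expensive. If the optimal $Q$-function is only known to be Lipschitz, estimating it to accuracy $\epsilon$ takes about $\epsilon^{-(d_1+d_2+2)}$ samples, as in nonparametric regression [11]. Shah, Song, Xu and Yang [8] showed that when $Q^*$ has low rank, value iteration combined with Matrix Estimation (ME) removes the smaller dimension from the exponent.

Their theorem has two further requirements. First, the learner must know *anchors*, that is, states and actions on which $Q^*$ has full rank. This is prior knowledge about the function being learned. Second, $\gamma$ must be small in terms of the least singular value of the anchor matrix. Even for the best anchors, their condition implies $\gamma<1/(12r)$ (Section 2.2), and they leave larger discount factors open. This leads to the question studied here:

> *For which discount factors does low rank reduce the sample complexity when no anchors are given, and by how much?*

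### 1.1 Our Contribution

We work with sums of $r$ products of bounded Lipschitz functions. This class contains every $Q^*$ covered by the exact-rank theorem of [8]. Table 1 summarizes the results.

**Table 1.** Sample complexity for $d_1=d_2=d$.

| Source | Anchors | Queries | Discount factor | Samples |
|---|---|---|---|---|
| [8] | given | fixed | below $\frac1{12r}$ at best | $\widetilde O(\epsilon^{-(d+2)})$ |
| Theorem 3 | none | fixed or adaptive | $\gamma<\frac1{4r-1}$ | $\widetilde\Theta(\epsilon^{-(d+2)})$ |
| Theorem 3 | none | fixed | $\frac1{2k+1}<\gamma<\frac1{2k-1}$, $k<2r$ | $\widetilde\Theta(\epsilon^{-(d+d/k+2)})$ |
| Theorem 4 | none | adaptive | $\gamma>\frac1k$, $r\ge38k+22$ | $\Omega(\epsilon^{-(d+d/(2k-2)-O(\sqrt{kd}))})$ |

**Removing the Anchors.** The rate of [8] holds for all $\gamma<1/(4r-1)$, with a query set that does not depend on $Q^*$.

**Matching Lower Bounds.** Above this threshold, every fixed query set needs polynomially more samples. We find the exact exponent for all ranks and dimensions, and for every $\gamma$ other than the jump points.

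**Adaptive Learners.** The order $1/r$ cannot be improved by any algorithm, even one that knows the reward function. In particular, no positive discount factor works for all ranks and dimensions.

**Matrix Estimation.** The trade-off between the number of observed entries and the amplification of bounded noise is raised in [8] as the central difficulty. For our class, the best amplification at their sampling rate is $4r-1$.

### 1.2 Related Work

**Reinforcement Learning.** Sam, Chen and Yu [7] give a rank-one example with two states and two actions in which errors double at every step. Their lower bound applies to a learner that is forbidden to query one particular entry. They also obtain long-horizon guarantees under stronger assumptions, and use incoherence to choose anchors at random. Stojanovic, Jedra and Proutiere [10] dispense with given anchors in finite problems. They assume that all deterministic policies have low-rank value matrices, and their bounds depend on condition numbers. We assume low rank of $Q^*$ alone and allow queries anywhere.

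Feeding an extrapolation error back through the Bellman equation is a known source of hardness. It appears in [7] and in lower bounds for linear value functions [1, 12, 13], and our constructions use it too. To our knowledge, no earlier lower bound separates the rate of [8] from what an unrestricted learner can achieve when the factors are Lipschitz.

**Matrix Estimation.** Sparse grids go back to Smolyak [9], and Griebel and Harbrecht [4] compare them with low-rank approximation. Our linear estimator is a version of the combination technique [5]. For hyperbolic-cross polynomials, Kashin and Temlyakov [6] showed that controlling the uniform norm within a constant factor takes polynomially more points than the dimension. Dai and Prymak [3] study this problem through unions of tensor grids and translates of a peaked function. We use both devices. The new point here is that under a rank constraint the ordinary sparse grid does control the uniform norm, with a sharp constant.

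### 1.3 Organization

Section 2 defines the model and Section 3 the algorithm. Section 4 states the main results. Section 5 gives the ME methods, and Section 6 explains the hard instances. Section 7 discusses the scope of the results. Proofs are in the Appendices.

## 2 Markov Decision Process and the Class of $Q$-functions

### 2.1 Markov Decision Process (MDP)

Let $\mathcal S=[0,1]^{d_1}$ and $\mathcal A=[0,1]^{d_2}$, with the maximum norm $|\cdot|$. An MDP has a reward function with $|R|\le1$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Its optimal $Q$-function is the unique bounded solution of
$$Q^*(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^*(s'),\qquad V^*(s)=\sup_aQ^*(s,a).\tag{1}$$

A *query* at $(s,a)$ returns $R(s,a)$ and an independent draw from $P(\cdot|s,a)$. A learner has a *fixed design* if it chooses all its queries, possibly at random, before seeing any reward or transition. Given its anchors, the algorithm of [8] has a fixed design. An *adaptive* learner may use earlier responses.

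### 2.2 Low Rank without Anchors

Write $\|f\|_L=\max\{\|f\|_\infty,\operatorname{Lip}(f)\}$.

**Definition 1.** For $1\le r\le\infty$, the class $\mathcal F(r,B)$ consists of the functions
$$Q(s,a)=\sum_{l=1}^rf_l(s)g_l(a)\qquad\text{with}\qquad\sum_{l=1}^r\|f_l\|_L\|g_l\|_L\le B.$$

Some condition on the factors is needed. A product of two tents of width $\epsilon$, scaled to height $\epsilon$, is Lipschitz and has rank one, yet it can be hidden in about $\epsilon^{-(d_1+d_2)}$ places.

**Comparison with Anchors.** Suppose $Q^*$ has rank $r$, and scale the value bound $V_{\max}$ of [8] to one. Let $M=Q^*(\mathcal S^\sharp,\mathcal A^\sharp)$ be an $r\times r$ anchor matrix with least singular value $\sigma>0$. Then
$$Q^*(s,a)=Q^*(s,\mathcal A^\sharp)\,M^{-1}\,Q^*(\mathcal S^\sharp,a).$$
If all rows and columns of $Q^*$ have norm $\|\cdot\|_L$ at most $L$, the singular value decomposition of $M^{-1}$ shows that $Q^*\in\mathcal F(r,r^2L^2/\sigma)$. The exact-rank theorem of [8] requires $\gamma\le1/(2c)$, where $c\ge2(1+\sqrt5)r^2/\sigma^2$. Since $\sigma\le\|M\|_F/\sqrt r\le\sqrt r$, this forces $\gamma<1/(12r)$.

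**Sample Complexity.** Rescaling rewards lets us take $B=1$. Let $N_{\rm fix}(\epsilon)$ be the least number of queries with which a fixed-design learner achieves
$$\mathbb P\big(\|\widehat Q-Q^*\|_\infty\le\epsilon\big)\ge3/4$$
on every MDP with $Q^*\in\mathcal F(r,1)$. Define $N_{\rm ad}(\epsilon)\le N_{\rm fix}(\epsilon)$ likewise for adaptive learners. Asymptotic notation refers to $\epsilon\to0$, with constants that may depend on $\gamma,r,d_1,d_2$.

## 3 Algorithm

We use the iteration of [8] with a single batch of samples. It takes a finite set $\Omega\subset\mathcal S\times\mathcal A$ and an ME method, and starts from $Q^{(0)}=0$.

**Step 1. Sampling.** Query every point of $\Omega$ exactly $n$ times.

**Step 2. Lookahead.** In round $t$, for each $(s,a)\in\Omega$ with sampled next states $s'_1,\dots,s'_n$, compute
$$y(s,a)=R(s,a)+\frac\gamma n\sum_{j=1}^n\sup_{a'}Q^{(t-1)}(s'_j,a').$$

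**Step 3. Matrix Estimation.** Extend $y$ to a function $Q^{(t)}$ on $\mathcal S\times\mathcal A$, and return to Step 2.

## 4 Main Results: Thresholds and Sample Complexity

### 4.1 The Requirement on Matrix Estimation

**Assumption 1 ($(c,T)$-property).** For every $\beta\in(0,1)$ there are a set $\Omega$ of $\widetilde O(\beta^{-T})$ points and an ME method with the following guarantee. Given $\eta\ge0$ and values $y$ with $\max_\Omega|y-Q|\le\eta$, where $Q\in\mathcal F(r,1)$, it returns $\bar Q$ with $\|\bar Q-Q\|_\infty\le c\eta+\beta$.

The next proposition is the contraction argument of [8, Theorem 2] in our notation.

**Proposition 2.** *If the $(c,T)$-property holds and $c\gamma<1$, then $N_{\rm fix}(\epsilon)=\widetilde O(\epsilon^{-(T+2)})$.*

### 4.2 Fixed Designs

For $k\ge1$, define
$$T_k=\frac{\sum_{i=0}^kd_1^id_2^{k-i}}{\sum_{i=0}^{k-1}d_1^id_2^{k-1-i}}.$$
This sequence decreases strictly from $T_1=d_1+d_2$ to the limit $\max(d_1,d_2)$. When $d_1=d_2=d$, it equals $d+d/k$.

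**Theorem 3.** *Let $d_1,d_2\ge1$ and $1\le r\le\infty$.*

1. *If $\gamma<\frac1{4r-1}$, then $N_{\rm fix}(\epsilon)$ and $N_{\rm ad}(\epsilon)$ are both $\widetilde\Theta(\epsilon^{-(\max(d_1,d_2)+2)})$.*
2. *If $\frac1{2k+1}<\gamma<\frac1{2k-1}$ for an integer $1\le k\le2r-1$, then $N_{\rm fix}(\epsilon)=\widetilde\Theta(\epsilon^{-(T_k+2)})$.*

For example, take $r=2$ and $d_1=d_2=6$. The exponent is $8$ for $\gamma<1/7$. It is $10$ on $(1/7,1/5)$, then $11$ on $(1/5,1/3)$, and $14$ on $(1/3,1)$.

### 4.3 Adaptive Learners

**Theorem 4.** *Let $k\ge2$ be an integer, $\gamma>1/k$, $r\ge38k+22$, and $d_1=d_2=d\ge400k$. Then*
$$N_{\rm ad}(\epsilon)=\Omega\big(\epsilon^{-(T+2)}\big),\qquad T=d+\frac d{2k-2}-44\sqrt{kd}.$$
*This holds even if the learner is given the reward function. In particular, $T>d$ when $d\ge8000k^3$.*

Let $\gamma_{\rm ad}(r)$ be the supremum of the discount factors at which the rate of [8] is attainable adaptively in all dimensions. For $r\ge98$, the two theorems give
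$$\frac1{4r-1}\le\gamma_{\rm ad}(r)\le\frac1{\lfloor(r-22)/38\rfloor}.$$
Thus $\gamma_{\rm ad}(r)=\Theta(1/r)$.

## 5 Matrix Estimation without Anchors

### 5.1 Arbitrary Rank

Fix $k\ge1$. Define $0=\alpha_0<\alpha_1<\dots<\alpha_k=1$ by taking $\alpha_i-\alpha_{i-1}$ proportional to $d_1^{k-i}d_2^{i-1}$. Then
$$d_1\alpha_i+d_2(1-\alpha_{i-1})=T_k\qquad(1\le i\le k).\tag{2}$$
Indeed, the left side does not change from $i$ to $i+1$, and it equals $T_k$ at $i=1$.

For each $i$, take grids of mesh $\beta^{\alpha_i}$ in $\mathcal S$ and $\beta^{1-\alpha_i}$ in $\mathcal A$. Let $s_i$ and $a_i$ be their points nearest to $s$ and $a$. The estimator is
$$\bar Q(s,a)=\sum_{i=1}^ky(s_i,a_{i-1})-\sum_{i=1}^{k-1}y(s_i,a_i).\tag{3}$$

**Proposition 5.** *For every $r\le\infty$ and $k\ge1$, the $(2k-1,T_k)$-property holds.*

As $T_k$ approaches $\max(d_1,d_2)$, the amplification $2k-1$ diverges. A rank bound stops this growth.

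### 5.2 Rank $r$

Let $\mathcal S_i=\mathcal S\cap2^{-i}\mathbb Z^{d_1}$ and $\mathcal A_j=\mathcal A\cap2^{-j}\mathbb Z^{d_2}$. The sparse grid
$$\Omega_m=\bigcup_{i,j\ge1,\ i+j\le m+1}\mathcal S_i\times\mathcal A_j$$
has $O(m2^{m\max(d_1,d_2)})$ points.

**Lemma 6.** *For every integer $\rho\ge1$ and every $c>2\rho-1$, there is $C=C(\rho,c)$ such that*
$$\|F\|_\infty\le c\max_{\Omega_m}|F|+CB2^{-m}\qquad\text{for all }m\ge1\text{ and }F\in\mathcal F(\rho,B).$$

Consider all members of $\mathcal F(r,1)$ that are within $\eta$ of $y$ on $\Omega_m$. Our method returns the average of their pointwise supremum and infimum, or zero if there are none.

**Proposition 7.** *For finite $r$ and every $c>4r-1$, the $(c,\max(d_1,d_2))$-property holds.*

No method and no choice of points achieves this with $c<4r-1$. Otherwise Proposition 2 would contradict Theorem 3 for $\gamma$ slightly above $1/(4r-1)$.

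## 6 Hard Instances

**Fixed Designs.** A rank-one bump of height $\Delta$ has bounded norm if the product of its two widths is at least $\Delta$. We stack $k+1$ bumps of height $2\Delta$, with a common center and different aspect ratios, on a background of $-\Delta$. The sum lies in $[-\Delta,\Delta]$ outside the small set where two bumps overlap, but its peak is $(2k+1)\Delta$.

We make this sum the difference of two $Q$-functions, each carrying about half of the rank. If $\gamma(2k+1)>1$, transitions to a positive peak and a negative peak account for the whole difference outside the overlaps. The two MDPs then agree everywhere except on the overlaps.

**Adaptive Learners.** An adaptive learner could follow those transitions to the peaks. To prevent this, the transitions outside the overlaps must not depend on where the bumps are. We therefore send each pair $(s,a)$ to a state whose value is high when $(s,a)$ lies under a bump.

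There are too few well-separated states to give each pair its own. So the next state stores a short random fingerprint of the pair. The next action supplies a certificate for that fingerprint, which keeps fingerprints from growing over time. For the certificates we restrict polynomials to curves, a device from probabilistically checkable proofs [2]. The fingerprints have a small false positive rate. We cancel it exactly using auxiliary states, whose values are small enough that they can be packed densely.

## 7 Discussion

The instance for $k=1$ in Theorem 3 has rank one and a known, well-conditioned anchor. Hence no fixed design attains the rate of [8] for $\gamma>1/3$, even when anchors are supplied.

Our results have three limitations.

- Proposition 7 is a statistical guarantee. We have no efficient implementation, and the constant $C$ in Lemma 6 grows quickly with the rank. The estimator (3) is explicit.
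- Theorem 3 does not determine the exponent at the jump points $\gamma=1/3,1/5,\dots,1/(4r-1)$.
- Theorem 4 needs large dimension, and it locates the adaptive threshold only up to a constant factor. Adaptivity may help more in low dimension.

## 8 Conclusion

The low-rank rate of [8] requires no anchors, and it holds on a wider range of discount factors than was known. Without anchors, that range necessarily shrinks with the rank. It ends at $1/(4r-1)$ for fixed designs and at $\Theta(1/r)$ for arbitrary learners.

## References

[1] P. Amortila, N. Jiang, T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] F. Dai, A. Prymak. Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679, 2026.

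[4] M. Griebel, H. Harbrecht. Approximation of bi-variate functions: singular value decomposition versus sparse grids. *IMA J. Numer. Anal.*, 2014.

[5] M. Griebel, M. Schneider, C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.

[6] B. Kashin, V. Temlyakov. On a certain norm and related applications. *Math. Notes*, 1998.

[7] T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. arXiv:2206.03569, 2022.

[8] D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*, 2020. arXiv:2006.06135.

[9] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.

[10] S. Stojanovic, Y. Jedra, A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434, 2024.

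[11] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[12] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[13] A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. *ICML*, 2021.

# Appendices

## A Proof of Proposition 2

Let $\beta=(1-c\gamma)\epsilon/(2c+2)$, let $\Omega$ be the corresponding set, and let $n=\lceil2\beta^{-2}\log(8|\Omega|)\rceil$. Since $|V^*|\le1$, Hoeffding's inequality shows that with probability at least $3/4$, the sample mean of $V^*$ is within $\beta$ of its expectation at every point of $\Omega$.

On this event, $\|Q^{(t-1)}-Q^*\|_\infty\le E_{t-1}$ implies $\max_\Omega|y-Q^*|\le\gamma E_{t-1}+\beta$. Run the ME method with this value of $\eta$. The error bounds then satisfy
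$$E_0=1,\qquad E_t=c\gamma E_{t-1}+(c+1)\beta.$$
Hence $E_t\le(c\gamma)^t+\epsilon/2$, which is at most $\epsilon$ after $O(\log(1/\epsilon))$ rounds. The number of queries is $n|\Omega|=\widetilde O(\epsilon^{-(T+2)})$. ∎

## B Proofs for Section 5

Let $F=\sum_lf_lg_l\in\mathcal F(\rho,B)$. Given $(s,a)$ and points $s_i,a_j$, put
$$H=F(s,a),\qquad u_i=H-F(s_i,a),\qquad v_j=H-F(s,a_j),$$
$$N_{ij}=\sum_l\big(f_l(s_i)-f_l(s)\big)\big(g_l(a_j)-g_l(a)\big).$$
The matrix $N$ has rank at most $\rho$, and
$$F(s_i,a_j)=H-u_i-v_j+N_{ij},\qquad|N_{ij}|\le B|s_i-s||a_j-a|.\tag{4}$$

### B.1 Proof of Proposition 5

By (2), each product grid used in (3) has $O(\beta^{-T_k})$ points. The noise contributes at most $(2k-1)\eta$ to the error.

Apply (4) to $F=Q$. The noiseless version of (3) telescopes to $H-u_k-v_0$ plus $2k-1$ signed entries $N_{i,i-1}$ or $N_{ii}$. Each of these entries is at most $\beta$ in absolute value, and so are $u_k$ and $v_0$. The error is therefore at most $(2k-1)\eta+(2k+1)\beta$. Replace $\beta$ by $\beta/(2k+1)$. ∎

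### B.2 Proof of Lemma 6

We may assume that $H=F(s,a)=\|F\|_\infty>0$. For $i,j\ge1$, let $s_i\in\mathcal S_i$ and $a_j\in\mathcal A_j$ be nearest to $s$ and $a$. Add formal points $s_0,a_0$ with $f_l(s_0)=g_l(a_0)=0$ for all $l$. The identity in (4) and the rank bound remain valid, and for all $i,j\ge0$,
$$|N_{ij}|\le\min\{B2^{-i-j},4H\},\qquad u_i=N_{i0},\qquad u_0=H.$$

Put $\eta=\max_{\Omega_m}|F|$ and $\nu=B2^{-m}$. Choose $\delta>0$ with $c\,(1-(2\rho+1)\delta)\ge2\rho-1$. Set $\tau=\delta H$ and $C=(\rho+1)!\,4^\rho\delta^{-\rho-1}$. If $H\le C\nu$, we are done. So assume $H>C\nu$, that is,
$$(\rho+1)!\,(4H)^\rho\,\nu<\tau^{\rho+1}.\tag{5}$$
In particular $\nu<\tau$.

**A walk through the matrix.** Start with $i_1=0$. If every entry of row $i_t$ is at most $\tau$ in absolute value, stop. Otherwise let $j_t$ be the largest index with $|N_{i_tj_t}|>\tau$. Call $(i_t,j_t)$ a pivot, and set $i_{t+1}=m-j_t$. Entries with $i+j\ge m$ are at most $\nu$ in absolute value, so $i_t<i_{t+1}\le m$. Let $p$ be the number of pivots. Since $N_{00}=H>\tau$, we have $p\ge1$.

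**There are at most $\rho$ pivots.** Suppose otherwise, and consider the matrix $(N_{i_tj_l})_{1\le t,l\le\rho+1}$. Its diagonal entries exceed $\tau$ in absolute value. For $t>l$ we have $i_t+j_l\ge i_{l+1}+j_l=m$, so the entries below the diagonal are at most $\nu$ in absolute value. Every permutation other than the identity uses such an entry. By (5), the determinant is nonzero. This contradicts $\operatorname{rank}N\le\rho$.

**Summing along the walk.** Let $t\le p$ and $j=j_t+1$. Then $|N_{i_tj}|\le\tau$ and $|N_{i_{t+1}j}|\le\tau$, and both index sums are at most $m+1$. By (4),
$$u_{i_t}-u_{i_{t+1}}=F(s_{i_{t+1}},a_j)-F(s_{i_t},a_j)+N_{i_tj}-N_{i_{t+1}j}\le2\eta+2\tau.$$
For $t=1$ the bound improves to $\eta+2\tau$, because $F(s_0,\cdot)=0$. Finally, $u_{i_1}=H$, and $|u_{i_{p+1}}|\le\tau$ by the stopping rule. Summing gives
$$H\le(2\rho-1)\eta+(2\rho+1)\delta H,$$
and hence $H\le c\eta$. ∎

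### B.3 Proof of Proposition 7

The true $Q$ is consistent with the data. Any two consistent functions differ by a member of $\mathcal F(2r,2)$ that is bounded by $2\eta$ on $\Omega_m$. By Lemma 6 with $\rho=2r$, they differ everywhere by at most $2c\eta+2C2^{-m}$. The midpoint is therefore within $c\eta+C2^{-m}$ of $Q$. Take the least $m\ge1$ with $C2^{-m}\le\beta$. ∎

## C Proof of Theorem 3

The upper bounds follow from Propositions 2, 5 and 7.

Each construction below has $|R|\le B$ and $Q^*\in\mathcal F(r,B)$ for a constant $B$. This suffices, because dividing the rewards by $B$ changes the accuracy by a constant factor. We identify $Q^*$ by checking (1). We also use that the KL divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $6(p-p')^2$.

### C.1 Helper Lemma: A Standard Testing Bound

**Lemma 8.** *Consider MDPs indexed by a finite set $\Theta$ with $|\Theta|\ge4$. Suppose they share a reward function and their optimal $Q$-functions are pairwise more than $2\epsilon$ apart. Suppose some kernel $P^0$ satisfies*
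$$\frac1{|\Theta|}\sum_{\theta}\mathrm{KL}\big(P^0(\cdot|s,a)\,\|\,P^\theta(\cdot|s,a)\big)\le\tau\qquad\text{for all }(s,a).$$
*Then every adaptive learner that succeeds on all of them with probability $3/4$ uses at least $1/(2\tau)$ queries.*

*Proof.* Draw $\theta$ uniformly. Compare two experiments with $N$ queries, in which the transitions come from $P^0$ and from $P^\theta$ respectively. By the chain rule, the divergence between the two joint laws of $\theta$ and the transcript is at most $N\tau$. The output is within $\epsilon$ of $Q^\theta$ with probability at most $1/|\Theta|\le1/4$ in the first experiment, and at least $3/4$ in the second. Pinsker's inequality gives $N\tau\ge1/2$. ∎

### C.2 Lower Bound in Part 1

Write $\Lambda(z;\ell)=(1-|z|/\ell)_+$. Fix disjoint closed cubes $S_+,S_-$ in the interior of $\mathcal S$. Fix a Lipschitz function $h:\mathcal S\to[-1,1]$ that equals $\pm1$ on a neighborhood of $S_\pm$.

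Pick $x_\pm\in S_\pm$ and consider either of the rank-one families
$$Q^\theta=h(s)+3\epsilon\Lambda(s-\theta;\epsilon),\qquad Q^\theta=h(s)\big(1+3\epsilon\Lambda(a-\theta;\epsilon)\big).$$
The tents have disjoint supports, which avoid $x_\pm$ in the first family. There are $\Omega(\epsilon^{-d_1})$ and $\Omega(\epsilon^{-d_2})$ choices of $\theta$ respectively. In each family, the values $V(x_\pm)$ do not depend on $\theta$ and differ by at least $2$.

Set $R=h-\gamma(V(x_+)+V(x_-))/2$. Move to $x_+$ with probability
$$\frac12+\frac{Q^\theta-h}{\gamma(V(x_+)-V(x_-))},$$
and to $x_-$ otherwise. Then (1) holds. Lemma 8 applies with $P^0$ a fair coin and $\tau=O(\epsilon^2/|\Theta|)$. ∎

### C.3 Lower Bound in Part 2

**Two functions.** Keep $S_\pm$ and $h$, and fix disjoint closed cubes $A_\pm\subset\mathcal A$. Choose $x_\pm\in S_\pm$ and $a_\pm\in A_\pm$. Let $\Delta$ be small, take $\alpha_i$ from Section 5.1, and define $f_0=h$ and
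$$\begin{aligned}
f_i(s)&=\Lambda(s-x_+;\Delta^{\alpha_i})-\Lambda(s-x_-;\Delta^{\alpha_i})&&(1\le i\le k),\\
g_i(a)&=\Lambda(a-a_+;\Delta^{1-\alpha_i})+\Lambda(a-a_-;\Delta^{1-\alpha_i})&&(0\le i<k),\\
g_k(a)&=1+2k\Delta\big(\Lambda(a-a_+;\Delta)-\Lambda(a-a_-;\Delta)\big).
\end{aligned}$$
Set
$$Q^1=(h+2\Delta f_k)\,g_k+2\Delta\sum_{\substack{0<i<k\\ i\text{ odd}}}f_ig_i,\qquad
Q^2=h\,(g_k+\Delta-2\Delta g_0)-2\Delta\sum_{\substack{0<i<k\\ i\text{ even}}}f_ig_i.$$
Each has rank at most $1+\lfloor k/2\rfloor\le r$. The factors of the two leading products have bounded norm, and $\Delta\|f_i\|_L\|g_i\|_L=O(1)$. So both functions lie in $\mathcal F(r,O(1))$. Their difference is
$$Q^1-Q^2=\Delta\Big(-h+2\sum_{i=0}^kf_ig_i\Big).\tag{6}$$

**Outside the overlaps.** Let $U$ be the union, over $1\le i\le k$ and signs $\sigma,\sigma'$, of the boxes
$$|s-x_\sigma|<\Delta^{\alpha_i},\qquad|a-a_{\sigma'}|<\Delta^{1-\alpha_{i-1}}.$$
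Suppose $(s,a)\notin U$ and $f_j(s)\ne0$ for some $j\ge1$. Then $g_i(a)=0$ for all $i<j$, and $g_k(a)=1$. So outside $U$ at most one product in (6) is nonzero, and it equals $h(s)$ times a number in $[0,1]$. Hence
$$|Q^1-Q^2|\le\Delta\quad\text{outside }U.\tag{7}$$

**At the peaks.** For $i<k$ we have $\Lambda(a-a_\sigma;\Delta)\le g_i(a)\le1=g_i(a_\sigma)$. Thus, for $b\in\{1,2\}$ and every $a$,
$$Q^b(x_\sigma,a_\sigma)-Q^b(x_\sigma,a)\ge2k\Delta\big(1-\Lambda(a-a_\sigma;\Delta)\big)-2\Delta\sum_{i<k}\big(1-g_i(a)\big)\ge0.$$
So $a_\sigma$ maximizes both functions at $x_\sigma$. With $V^b=\max_aQ^b$, equation (6) gives
$$V^1(x_\pm)-V^2(x_\pm)=\pm(2k+1)\Delta+O(\Delta^2).\tag{8}$$
Also $V^b(x_\pm)=\pm1+O(\Delta)$.

**Two MDPs.** Every transition goes to $x_+$ with some probability $p$, and to $x_-$ otherwise. Write
$$m_b(p)=\gamma\big(pV^b(x_+)+(1-p)V^b(x_-)\big).$$
Since $\gamma(2k+1)>1$, equation (8) shows that for small $\Delta$ the range of $m_1-m_2$ on $[0,1]$ contains $[-\Delta,\Delta]$.

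- For $(s,a)\notin U$, use (7) to choose $p$ with $m_1(p)-m_2(p)=Q^1(s,a)-Q^2(s,a)$. Both MDPs use this $p$ and the reward $R=Q^1-m_1(p)$.
- For $(s,a)\in U$, both use the reward $R=Q^1-m_1(1/2)$. The first uses $p=1/2$. The second uses the solution of $m_2(p)=Q^2-R$. This solution is $1/2+O(\Delta)$, because $m_2$ has slope $2\gamma+O(\Delta)$.

By construction, $Q^b$ satisfies (1) in MDP $b$.

**Information.** Draw $x_\pm$ and $a_\pm$ independently and uniformly from their cubes. By (2), any given pair $(s,a)$ lies in $U$ with probability $O(\Delta^{T_k})$. For a fixed design of size $N$, we can therefore fix these four points so that the expected number of queries in $U$ is $O(N\Delta^{T_k})$.

The two MDPs agree outside $U$, and each query in $U$ contributes divergence $O(\Delta^2)$. So the two transcripts have divergence $O(N\Delta^{T_k+2})$. By (8), $\|Q^1-Q^2\|_\infty>2\Delta$, so a $\Delta$-accurate learner identifies the MDP with probability at least $3/4$. Pinsker's inequality gives $N=\Omega(\Delta^{-(T_k+2)})$. ∎

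## D Proof of Theorem 4

Put $K=2k-2$. For an integer $D\ge1$, let
$$m_1=18K+55,\qquad m_2=24KD,\qquad m_3=3KD^2.$$
Take the largest $D$ with $1+m_1+m_2+m_3\le d$. It exists because $d\ge400k$. Let $b$ be a large power of two, and set
$$n=b^{k-1},\qquad\Delta=n^{-2}=b^{-K},\qquad q=n^6=\Delta^{-3},\qquad\kappa=4kD/q.$$
Implied constants below do not depend on $b$.

### D.1 Secrets, Labels and Witnesses

Let $\Sigma$ be the set of polynomials in $\mathbb F_q[X,Y]$ of degree less than $D$ in each variable. Then $|\Sigma|=q^{D^2}=b^{m_3}$. We treat $\Sigma$ as an alphabet and write $\zeta_{\le i}$ for the first $i$ letters of a string $\zeta$.

A *secret* is a pair $\theta=(\theta^0,\theta^1)\in\Theta=\Sigma^K\times\Sigma^K$. We also view it as the polynomial map
$$\theta(X,Y,Z)=(1-Z)\theta^0(X,Y)+Z\theta^1(X,Y)$$
from $\mathbb F_q^3$ to $\mathbb F_q^K$. Its total degree is less than $2D$.

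A *label* $\lambda$ consists of a phase $t\in\{0,1\}$, a set $J\subseteq\{0,\dots,k-1\}$, points $p_1,p_2,p_3\in\mathbb F_q^3$, and vectors $y_1,y_2,y_3\in\mathbb F_q^K$. It is *true* under $\theta$ if, for some $i\in J$,
$$\theta(p_1)_{\le i}=(y_1)_{\le i},\qquad\theta(p_2)_{\le K-i}=(y_2)_{\le K-i},\qquad\theta(p_3)=y_3.\tag{9}$$
There are $2^{k+1}q^{9+3K}\le n^{m_1}$ labels.

Fix distinct $z_1,z_2,z_3\in\mathbb F_q$. Let $c_\lambda:\mathbb F_q\to\mathbb F_q^3$ be the curve of degree at most two with $c_\lambda(z_j)=p_j$. A *witness* $W$ is a $K$-tuple of univariate polynomials of degree less than $4D$. There are $q^{4DK}=n^{m_2}$ witnesses, and $\theta\circ c_\lambda$ is one of them.

We say that $W$ *certifies* $\lambda$ if (9) holds for some $i\in J$ with $W(z_j)$ in place of $\theta(p_j)$. This condition does not involve $\theta$. Moreover, $\lambda$ is true exactly when $\theta\circ c_\lambda$ certifies it.

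For a label $\lambda$ of phase $t$ and a string $\zeta\in\Sigma^{k-1}$, define
$$v^\theta(\lambda,\zeta)=\mathbf 1\{\lambda\text{ true}\}\cdot\frac1k\,\#\{0\le i<k:\zeta_{\le i}=\theta^{1-t}_{\le i}\}.$$

A *record* is a tuple $\omega=(\lambda,W,\zeta,\xi,I)$ with $\zeta\in\Sigma^{k-1}$, $\xi\in\Sigma^K$ and $I\subseteq\{0,\dots,k-1\}$. Let $t$ be the phase of $\lambda$. For $0\le i<k$, define the following condition on $\theta$:
$$E_i:\qquad\zeta_{\le i}=\theta^{1-t}_{\le i},\qquad\xi_{\le K-i}=\theta^t_{\le K-i},\qquad W=\theta\circ c_\lambda.$$
Let $\chi_\omega(\theta)\in\{0,1\}$ indicate that $E_i$ holds for some $i\in I$.

The *successor* of $\omega$ is the random pair $(\lambda',\xi_{\le k-1})$ obtained as follows. Draw $x,y,z$ independently and uniformly from $\mathbb F_q$. The label $\lambda'$ has phase $1-t$, set $I$, and
$$(p_1,p_2,p_3)=\big((x,y,1-t),\,(x,y,t),\,c_\lambda(z)\big),\qquad(y_1,y_2,y_3)=\big(\zeta(x,y),\,\xi(x,y),\,W(z)\big).$$
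Here $\zeta(x,y)$ is padded with zeros to length $K$.

**Lemma 9.** *We have $\mathbb E\,v^\theta(\lambda',\xi_{\le k-1})=\chi_\omega(\theta)+e_\omega(\theta)$, where $0\le e_\omega(\theta)\le\kappa$.*

*Proof.* Suppose $E_i$ holds for some $i\in I$. Then $\lambda'$ is always true. Also $\xi_{\le k-1}=\theta^t_{\le k-1}$, because $K-i\ge k-1$. Since $\lambda'$ has phase $1-t$, it follows that $v^\theta(\lambda',\xi_{\le k-1})=1$.

Otherwise, for each $i\in I$, one of the polynomial identities in $E_i$ fails. Its degree is less than $4D$, so by the Schwartz–Zippel lemma it holds at the random point with probability at most $4D/q$. Thus $\lambda'$ is true with probability at most $\kappa$. ∎

### D.2 The Functions $Q^\theta$

**Coordinates.** Split a state into blocks $(s_0,s_1,s_2,s_3)$ of dimensions $1,m_1,m_2,m_3$, and split actions in the same way. Any remaining coordinates are ignored. For an open cube $C$ of side $\ell$, let
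$$\phi_C(z)=\min\{1,\,3\operatorname{dist}(z,C^c)/\ell\}.$$
This bump vanishes outside $C$ and equals one on the concentric cube of side $\ell/3$.

We assign cubes to objects as follows, and index each bump by its object. Within each item, cubes of the same size are disjoint.

- Each label gets a cube of side $1/n$ in block 1.
- Each witness gets a cube of side $1/n$ in block 2.
- Strings get nested cubes in block 3. The empty string gets the whole block. The middle cube of a string, with one third of its side, is divided into $b^{m_3}=|\Sigma|$ equal cubes, one for each extension by a letter. A string of length $i$ thus has side $(3b)^{-i}$. For the empty string we use the constant bump $1$.
- Each record gets a cube of side $\Delta^2$ in the product of blocks 1–3. There are $n^{4(m_1+m_2)}|\Sigma|^{2K}$ such cubes and at most $2^kn^{m_1+m_2}|\Sigma|^{2K}$ records.
- Each secret gets a cube of side $\Delta^2$ in block 3. There are exactly $|\Sigma|^{2K}=|\Theta|$ such cubes. We call this bump $\psi_\theta$.

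**Definition.** Put $p=1/(k\gamma)<1$ and $p'=(1-p)/2$. Let
$$h_0=(1-3s_0)_+,\qquad h_1=(1-|3s_0-1|)_+,\qquad h_2=(3s_0-2)_+.$$
Define
$$G^\theta(s,a)=\sum_{t=0}^1\sum_{i=0}^{k-1}\Big[h_0\,\phi_{\theta^{1-t}_{\le i}}(s_3)\Big]\Big[\phi_{\theta^t_{\le K-i}}(a_3)\sum_{\substack{\lambda\text{ true}\\ \text{of phase }t}}\phi_\lambda(a_1)\,\phi_{\theta\circ c_\lambda}(a_2)\Big],$$
$$Z^\theta(s,a)=\frac\Delta{\gamma p'}\Big[h_1\sum_\omega\big(\kappa-e_\omega(\theta)\big)\phi_\omega(s_1,s_2,s_3)\Big]\psi_\theta(a_3),$$
$$Q^\theta(s,a)=h_2-4k\|s_1-a_1\|_2^2+\Delta G^\theta(s,a)+Z^\theta(s,a).$$

**Rank and norm.** The first two terms of $Q^\theta$ together lie in $\mathcal F(m_1+2,O(1))$.

A sum of nonnegative bumps with disjoint supports is their maximum, so its Lipschitz constant is at most the largest of theirs. The two brackets in $G^\theta$ therefore have norms $O(b^i)$ and $O(b^{K-i}+n)=O(b^{K-i})$. Hence $\Delta G^\theta\in\mathcal F(2k,O(1))$.

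The term $Z^\theta$ has rank one, and the product of its factor norms is $O(\Delta\kappa\cdot\Delta^{-2}\cdot\Delta^{-2})=O(1)$. Altogether, $Q^\theta\in\mathcal F(38k+22,O(1))$.

**Values.** Let $V^\theta=\max_aQ^\theta$. Transitions will lead to three kinds of states.

1. The *main state* of $(\lambda,\zeta)$ has $s_0=0$ and $s_2=0$, with $s_1$ and $s_3$ at the centers of the cubes of $\lambda$ and $\zeta$. Its value is $k\Delta\,v^\theta(\lambda,\zeta)$.

   To see this, first let $a_1$ lie outside the cube of $\lambda$. The quadratic penalty is then at least $4k/(2n)^2=k\Delta\ge\Delta G^\theta$, so $Q^\theta\le0$. For $a_1$ inside that cube, $Q^\theta\le\Delta G^\theta\le k\Delta\,v^\theta(\lambda,\zeta)$. Equality holds when $a_1,a_2,a_3$ are the centers of the cubes of $\lambda$, $\theta\circ c_\lambda$ and $\theta^t$.

2. The *correcting state* of $\omega$ has $s_0=1/3$ and lies at the center of the cube of $\omega$. Its value is $\Delta(\kappa-e_\omega(\theta))/(\gamma p')$, attained when $a_1=s_1$ and $\psi_\theta(a_3)=1$.

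3. Two fixed *coin states* have $s_0=1$ and $s_0=2/3$. Their values are $1$ and $0$.

### D.3 Rewards and Transitions

Given $(s,a)$, read off $\lambda$, $W$, $\zeta\in\Sigma^{k-1}$ and $\xi\in\Sigma^K$ from the cubes that contain $a_1$, $a_2$, $s_3$ and $a_3$. Use a fixed default where no cube contains the point, and pad incomplete strings with zeros. Define
$$w_i=h_0\,\phi_{\zeta_{\le i}}(s_3)\,\phi_{\xi_{\le K-i}}(a_3)\,\phi_\lambda(a_1)\,\phi_W(a_2)\,\mathbf 1\{W\text{ certifies }\lambda\}\in[0,1].$$
These weights do not depend on $\theta$. By disjointness of the cubes,
$$G^\theta(s,a)=\sum_{i=0}^{k-1}w_i\,\mathbf 1\{E_i\}.\tag{10}$$

To make a transition from $(s,a)$, form a set $I$ by including each $i$ independently with probability $w_i$. Let $\omega=(\lambda,W,\zeta,\xi,I)$. Then:

- with probability $p$, move to the main state of the successor of $\omega$;
- with probability $p'$, move to the correcting state of $\omega$;
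- with probability $p'$, move to a coin state, choosing the one of value $1$ with probability $1/2+\mu^\theta(s,a)$.

The bias of the coin is
$$\mu^\theta(s,a)=\frac{\Delta\big(G^\theta(s,a)-\mathbb E_I\chi_\omega(\theta)\big)+Z^\theta(s,a)}{\gamma p'}=O(\Delta).$$
It is the only part of the transition law that depends on $\theta$. The reward is the same for all $\theta$:
$$R(s,a)=h_2-4k\|s_1-a_1\|_2^2-\Delta\kappa-\gamma p'/2.$$

By Lemma 9 and $\gamma pk=1$,
$$\begin{aligned}
\gamma\,\mathbb E\,V^\theta(s')&=\Delta\,\mathbb E_I(\chi_\omega+e_\omega)+\Delta\,\mathbb E_I(\kappa-e_\omega)+\gamma p'\big(\tfrac12+\mu^\theta\big)\\
&=\Delta\kappa+\gamma p'/2+\Delta G^\theta+Z^\theta\\
&=Q^\theta-R.
\end{aligned}$$
Thus (1) holds at every $(s,a)$, and $Q^\theta$ is the optimal $Q$-function.

### D.4 Completing the Proof

**Information per query.** Fix $(s,a)$ and draw $\theta$ uniformly. If at most one $E_i$ holds, then (10) gives $G^\theta=\mathbb E_I\chi_\omega$. If $E_i$ and $E_j$ both hold with $i<j$, then
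$$\theta^{1-t}_{\le i+1}=\zeta_{\le i+1}\qquad\text{and}\qquad\theta^t_{\le K-i}=\xi_{\le K-i}.$$
For each $0\le i\le k-2$, this event has probability $|\Sigma|^{-(K+1)}$. Also, $Z^\theta(s,a)\ne0$ for at most one of the $|\Sigma|^{2K}$ secrets. Therefore
$$\mathbb P\big(\mu^\theta(s,a)\ne0\big)\le k|\Sigma|^{-(K+1)}=k\Delta^{(1+1/K)m_3}.$$
Let $P^0$ be the kernel above with zero bias. It satisfies the hypothesis of Lemma 8 with $\tau=O(\Delta^{2+(1+1/K)m_3})$.

**Separation.** Let $\theta$ and $\tilde\theta$ be secrets with $\theta^t\ne\tilde\theta^t$. Choose a label $\lambda$ of phase $t$ that is true under $\theta$. Take $s=0$, and let $a_1,a_2,a_3$ be the centers of the cubes of $\lambda$, $\theta\circ c_\lambda$ and $\theta^t$. Only $i=0$ contributes at this state, so $G^\theta=1$ and $G^{\tilde\theta}=0$. Both $Z$ terms vanish. Hence $\|Q^\theta-Q^{\tilde\theta}\|_\infty\ge\Delta$.

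**The exponent.** Let $B$ be the constant by which the rewards are rescaled. Given a small $\epsilon$, choose the largest power of two $b$ with $\Delta\ge3B\epsilon$. Then $\Delta=O(\epsilon)$, and Lemma 8 gives
$$N_{\rm ad}(\epsilon)=\Omega\big(\epsilon^{-2-(1+1/K)m_3}\big).$$

By maximality of $D$, we have $d-m_3\le30KD+90k$. Since $3KD^2\le d$, we have $KD\le\sqrt{2kd/3}$. Since $d\ge400k$, we have $90k\le4.5\sqrt{kd}$. So $m_3\ge d-29\sqrt{kd}$. Finally, $1+1/K\le3/2$, which gives
$$(1+1/K)\,m_3\ge d+\frac d{2k-2}-44\sqrt{kd}.\qquad∎$$
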